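# One Convex Basin Modulo Permutation: Linear Mode Connectivity without Large Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Entezari et al. (2022) conjectured that independently trained networks fall into a single basin once their neurons are suitably permuted. Known results in this direction show that the loss barrier tends to zero as the width grows. For two-layer ReLU teacher-student networks, Zhan, Li and Wu (2025) obtained a dimension-free rate and a double descent curve, assuming that student neurons are allocated to teacher neurons by a multinomial law. We derive the allocation law, for the same architecture, when training is by noisy gradient descent at low-temperature equilibrium. Let the teacher have $M$ neurons in dimension $d$, and let the number of samples be of order $Md$. We show that in high dimension almost all solutions lie, after permutation, in **one convex polytope** of global minima. The barrier is then **exactly zero**, on training and test data, at every fixed width $m\ge M$. The relative barrier also tends to zero as $d\to\infty$ uniformly over all widths. For the population loss we find the allocation in closed form. A generic teacher again has no barrier. An orthonormal teacher gives a **multiple descent** curve that vanishes at every multiple of $M$.

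## 1 Introduction

Minima of a neural network found in independent runs can usually be joined by a curve of low loss (Freeman and Bruna, 2017; Draxler et al., 2018; Garipov et al., 2018). When the curve can be a straight segment, one speaks of linear mode connectivity, or LMC (Frankle et al., 2020). Entezari et al. (2022) conjectured that in wide networks the order of the hidden neurons is the only obstacle to LMC: each typical solution can be permuted once, so that no two permuted solutions are separated by a barrier. Ainsworth et al. (2023) describe this as a landscape with nearly a single basin.

The proofs we know of use a law of large numbers over neurons. They give a small barrier at large width, and the general bounds require a width exponential in the input dimension. Zhan et al. (2025) removed this dependence in a teacher-student model. There each student neuron of a global minimum copies one teacher neuron, and the barrier is governed by the *type vector*, which counts the copies. Assuming a multinomial type vector, they obtained the rate $O(m^{-1/2})$ and a peak at $m=2M$.

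This leaves open which type vectors a training procedure selects. We answer the question for Langevin dynamics at equilibrium. The type vector turns out to be almost deterministic, and the parameter that makes it so is the dimension.

**Our contribution.** Let $m$, $M$, $d$ and $N$ be the student width, teacher width, input dimension and sample size. As in Zhan et al. (2025), all output weights equal one.

- First, we prove an **exact single-basin theorem**. With $N$ of order $Md$, the zero-temperature law is carried by finitely many convex polytopes (Theorem 4). Up to permutation, one of them has almost all the mass (Theorem 6). For a random Gaussian teacher the remaining mass is $O(m\sqrt{\log M/d})$. The result also covers fixed teachers, including the orthonormal one, and needs no over-parameterization beyond $m\ge M$.
- Second, we bound the barrier **at all widths** (Theorem 7). The bound does not depend on $m$ and tends to zero with $d$, so no peak survives. When instead $m\to\infty$ with the data fixed, the type vector has a multinomial covariance divided by $d+1$, and the barrier is $O(1/m)$.
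- Third, we solve the high-dimensional equilibrium of the population loss (Theorem 8). For the orthonormal teacher the barrier has a peak between any two consecutive multiples of $M$, and it **vanishes at $m=2M$** (Corollary 9).

These are statements about equilibrium. We do not bound the mixing time, and we make no claim about noiseless gradient descent.

### 1.1 Related Works

**Permutation invariance for LMC.** Entezari et al. (2022) proved a bound $O(m^{-1/(2d+4)})$ at initialization. Ferbach et al. (2024) used optimal transport to treat wide mean-field networks and deep networks with independent neurons. For the orthonormal teacher, Lin et al. (2024) described the population minima and connected them by piecewise linear paths, and Zhan et al. (2025) built on that description. Şimşek et al. (2021) studied the minima created by splitting neurons. Bayesian versions of the conjecture were examined empirically by Rossi et al. (2023) and Xiao et al. (2024).

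**Gibbs measures of two-layer networks.** Our model is known in physics as the soft committee machine. Its equilibrium has been computed through order parameters under a symmetry ansatz (Ahr et al., 1999; Oostwal et al., 2021; Afanah and Rosenow, 2026). The determinant in Appendix A.5 is their entropy term. Kobialka et al. (2026) and Rügamer (2026) study how a posterior splits weight among duplicate neurons for a *fixed* assignment, whereas LMC depends on the relative mass of different assignments. Buzaglo et al. (2024) study the generalization of random interpolators.

**Tools.** The decomposition into activation cells follows Pilanci and Ergen (2020), and Wang et al. (2022) used it for teacher recovery under weight decay. Deducing concentration from the response to a small perturbation is a standard idea for disordered systems (Aizenman and Wehr, 1990; Ghirlanda and Guerra, 1998). Our observation is that the norm of a teacher neuron is exactly such a perturbation for the type vector, with strength $d$. The test-function argument and the cubic growth of the loss used in Appendix A.5 go back to Zhou et al. (2021); see also Xu and Du (2023).

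## 2 Preliminaries

**Notation.** We write $[n]=\{1,\dots,n\}$ and $\sigma(z)=\max(z,0)$, and $|\cdot|$ is the Euclidean norm. The letters $C,c$ denote positive constants, absolute unless stated otherwise. For a loss $L$, the **barrier modulo permutation** is
$$B(W,W')=\min_{\pi}\max_{t\in[0,1]}\Big\{L\big(tW+(1-t)\pi W'\big)-tL(W)-(1-t)L(W')\Big\},$$
where $\pi$ permutes the neurons.

**Model setup.** The student and the teacher are
$$f(x;W)=\sum_{i=1}^m\sigma(w_i\cdot x),\qquad f^*(x)=\sum_{j=1}^M\sigma(w_j^*\cdot x).$$
Put $b_j=|w_j^*|$ and $u_j=w_j^*/b_j$. Let $\kappa$ be the least eigenvalue of the Gram matrix of the $u_j$. The inputs $x_1,\dots,x_N$ are the rows of $X$, the labels are $y_k=f^*(x_k)$, and the training loss is
$$L_N(W)=\frac1N\sum_{k=1}^N\big(f(x_k;W)-y_k\big)^2 .$$
Langevin dynamics on $L_N$ at inverse temperature $\beta$ has the equilibrium law $\mu_\beta(dW)\propto e^{-\beta L_N(W)}\,dW$.

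**Assumption 1.** We have $2\le M\le\min(m,d)$ and $N\ge d$. The teacher neurons are linearly independent. The inputs are i.i.d., independent of the teacher, with a density invariant under $x\mapsto-x$.

The hyperplanes $x_k^\perp$ cut $\mathbb R^d$ into open convex cones, called *cells*. Almost surely each $w_j^*$ lies in a cell $\mathcal C_j$. For a surjection $\tau:[m]\to[M]$, define the **basin**
$$\mathcal P_\tau=\Big\{W:\ w_i\in\mathcal C_{\tau(i)}\ \text{for all }i,\quad \sum_{\tau(i)=j}w_i=w_j^*\ \text{for all }j\Big\}.$$
Its **type vector** is $n=(n_1,\dots,n_M)$, where $n_j=|\tau^{-1}(j)|$. Three facts follow directly.

- The basin is a relatively open convex polytope of dimension $(m-M)d$, and $L_N=0$ on it. Indeed, $\sigma(w\cdot x_k)$ is linear on each cell.
- On a basin, $f(x;W)-f^*(x)$ is nonnegative and convex in $W$, for every $x$. So the squared loss for *any* test distribution is convex there and has no barrier.
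- Suppose the $\mathcal C_j$ are distinct. Two points of basins have zero training barrier if and only if their type vectors agree. If they differ, every permutation pairs two neurons from different cells, and Jensen's inequality is strict at some $x_k$.

Set $Z_j(1)=1$ and, for $\ell\ge2$,
$$Z_j(\ell)=\operatorname{vol}\Big\{(w_1,\dots,w_{\ell-1})\in\mathcal C_j^{\,\ell-1}:\ w_j^*-\sum_{i<\ell}w_i\in\mathcal C_j\Big\}.$$
Let $\mu$ be the law obtained by choosing $\tau$ with probability proportional to $\prod_jZ_j(n_j)$, and then choosing $W$ uniformly in $\mathcal P_\tau$. The type vector has law
$$\mu(n)\ \propto\ \prod_{j=1}^M\frac{Z_j(n_j)}{n_j!}.\tag{1}$$

The training loss may have other global minima. The next condition ensures that they carry no mass. For a cell $\mathcal C$, let $D_{\mathcal C}\in\{0,1\}^N$ be its activation pattern and let $V_{\mathcal C}$ be the column space of $\operatorname{diag}(D_{\mathcal C})X$. For a set $\mathcal S$ of cells, put $V_{\mathcal S}=\sum_{\mathcal C\in\mathcal S}V_{\mathcal C}$. Write $\mathcal S^*=\{\mathcal C_1,\dots,\mathcal C_M\}$.

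**Definition 2.** The training set is *regular* if:

- (R1) no $w\ne0$ satisfies $Xw\le0$;
- (R2) $\dim V_{\mathcal S^*}=Md$;
- (R3) every $\mathcal S\ne\mathcal S^*$ with $y\in V_{\mathcal S}$ has $\dim V_{\mathcal S}>Md$.

**Lemma 3.** *If the training set is regular, then for every $m\ge M$ the law $\mu_\beta$ converges weakly to $\mu$ as $\beta\to\infty$.*

Let $p(x)=(\mathbf 1\{u_j\cdot x>0\})_{j\le M}$. Let $\gamma$ be the largest number such that every nonzero multilinear polynomial of degree at most two is nonzero at $p(x)$ with probability at least $\gamma$. We have $\gamma>0$ whenever the input density is positive. For standard Gaussian inputs, $\gamma\ge\kappa/100$, and $\gamma=1/4$ if the teacher is orthogonal (Appendix A.2).

**Theorem 4.** *Fix the teacher and suppose Assumption 1 holds.*

1. *If $N\ge24Md/\gamma$, the training set is regular with probability at least $1-e^{-\gamma N/16}$.*
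2. *Take an orthogonal teacher and standard Gaussian inputs, with $M$ fixed and $d\to\infty$. Put $\alpha_M=M/(1-2^{-M})$. The probability of regularity tends to $1$ if $\liminf N/d>\alpha_M$, and to $0$ if $\limsup N/d<\alpha_M$.*

The required sample size does not depend on the student width. In Sections 3 and 4, $\langle\cdot\rangle$ denotes the average over independent samples $W,W'$ from $\mu$, with type vectors $n,n'$. Variances and covariances are taken under $\mu$. The symbol $\mathbb E$ averages over the inputs and the teacher.

## 3 Overlap Analysis

Zhan et al. (2025) measure the agreement of two solutions by the overlap $\sum_j\min(n_j,n_j')$. Under their multinomial law with $m>M$, the overlap is complete with probability at most $1/M$, in any dimension. Under (1) it is complete with high probability. The reason is a scaling identity.

**Lemma 5.** *Replace $w_j^*$ by $e^tw_j^*$, keeping the inputs and the other teacher neurons fixed. For every function $\varphi$,*
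$$\partial_t\langle\varphi(n_j)\rangle=d\cdot\operatorname{Cov}\big(n_j,\varphi(n_j)\big).$$

*Proof.* The cell $\mathcal C_j$ does not change, and $Z_j(\ell)$ is multiplied by $e^{td(\ell-1)}$. Differentiate (1). ∎

The mean $\langle n_j\rangle$ stays in $[1,m]$, but it grows at rate $d\operatorname{Var}(n_j)$. So the variance must be small for most $t$. A little randomness in the teacher or in the inputs makes $t=0$ typical. We treat three settings, each with a small parameter $\delta$.

| Setting | Teacher | Inputs | $\delta$ |
|---|---|---|---|
| (A) | any fixed teacher | $\mathcal N(0,I_d)$ | $\sqrt{N\log M/\kappa}\,/\,d$ |
| (B) | i.i.d. $\mathcal N(0,I_d/d)$ neurons | any | $\sqrt{\log M/d}$ |
| (C) | fixed directions; the $\log b_j$ are independent Gaussians of variance $s^2$ | any | $\sqrt{\log M}/(sd)$ |

**Theorem 6 (One convex basin).** *Suppose Assumption 1 and one of (A), (B), (C) hold. There is a basin $\mathcal P^*$, determined by the teacher and the inputs, such that*
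$$\mathbb E\,\mu\{W:\ \text{no permutation of }W\text{ lies in }\mathcal P^*\}\ \le\ C(m-M)\delta .$$

Each solution is permuted once, without reference to any other. Every convex combination of any number of solutions in $\mathcal P^*$ has zero training loss. Its test loss is at most the same combination of their test losses. This is the conclusion conjectured by Entezari et al. (2022), with a barrier of exactly zero.

As an example, take the orthonormal teacher of Zhan et al. (2025). Their spherical inputs give the same $\mu$ as Gaussian inputs, because the lengths of the $x_k$ affect neither the cells nor regularity. With $N=96Md$, the training set is regular and a sample from $\mu$ can be permuted into $\mathcal P^*$ with probability at least
$$1-Cm\sqrt{M\log M/d}-e^{-N/64}.$$
For fixed $M,m$ and $\eta>0$, this probability tends to one throughout the range $(1+\eta)\alpha_Md\le N=o(d^2)$. Settings (B) and (C) place no upper limit on $N$. Setting (C) with fixed $s$ allows all widths $m=o(d/\sqrt{\log M})$.

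**Remark.** For a regular training set, the global minima outside the basins form a set of dimension less than $(m-M)d$. The surface measure on the global minima therefore differs from $\mu$ only by the factor $\prod_jn_j^{d/2}$. This factor affects neither Lemma 5 nor the proof of Theorem 6. So the theorem also holds for a *uniformly random global minimum* of $L_N$.

## 4 Barrier Calculation

Theorem 6 gives no information once $m$ exceeds $1/\delta$. At such widths some neurons may remain unmatched, but they carry little weight. We measure the training barrier against
$$\Lambda=M^2\max_j\frac1N\sum_k(w_j^*\cdot x_k)^2 .$$
For an orthonormal teacher and Gaussian inputs, $\Lambda$ has the same order as the loss of the zero network.

**Theorem 7.** *Suppose Assumption 1 holds.*

1. *In each of the settings (A), (B), (C),*
$$\sup_{m\ge M}\ \mathbb E\big[\langle B(W,W')\rangle/\Lambda\big]\le C\delta .$$
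2. *Fix a regular training set and let $m\to\infty$. There is a positive probability vector $\rho$ such that*
$$\frac{n-m\rho}{\sqrt m}\ \Rightarrow\ \mathcal N\Big(0,\ \frac{\operatorname{diag}(\rho)-\rho\rho^{\mathsf T}}{d+1}\Big),\qquad \langle B\rangle\le\frac{(1+o(1))\,\Lambda}{4(d+1)m}\cdot\frac1M\sum_j\frac{1-\rho_j}{\rho_j}.$$

Under the multinomial assumption, the relative height of the peak does not depend on $d$. Part 1 shows that at equilibrium the whole curve flattens as $\delta\to0$. Part 2 identifies the correction to the multinomial fluctuations. It also shows that Theorem 6 needs some upper limit on the width, since no single type vector keeps positive mass as $m\to\infty$.

## 5 Multiple Descent

For the orthonormal teacher, a finite sample breaks the symmetry between teacher neurons. The population loss keeps this symmetry, so several type vectors can tie. We now determine them.

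Fix $m\ge M\ge2$ and linearly independent $w_1^*,\dots,w_M^*\in\mathbb R^M\subset\mathbb R^d$. Let
$$L(W)=\mathbb E_{x\sim\mathcal N(0,I_d)}\big(f(x;W)-f^*(x)\big)^2 .$$
For the orthonormal teacher this is $d$ times the loss of Zhan et al. (2025). Draw $W$ from the law proportional to $e^{-\beta L(W)}dW$. The type $\tau(i)$ of a neuron is now the index $j$ that maximizes $u_j\cdot w_i$. Define
$$\Phi(\ell)=-\frac\ell2\log\ell-\frac{\ell-1}{3}\log\big(\sqrt{2\ell}-\sqrt{\ell-1}\big).$$

**Theorem 8.** *Let $d\to\infty$ and $\beta/d\to\infty$, at any relative speed. With probability tending to one, the type vector maximizes*
$$\sum_{j=1}^M\Big(\Phi(n_j)+\frac{n_j}{3}\log b_j\Big)\qquad\text{over integers } n_j\ge1\text{ with }\sum_jn_j=m .\tag{2}$$
*Moreover, $\max_i|w_i-w^*_{\tau(i)}/n_{\tau(i)}|\to0$ in probability.*

**Corollary 9.** *In the same limit, let $B$ be the population barrier between two independent samples.*

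1. *For $(b_1,\dots,b_M)$ outside a null set, $B\to0$ in probability at every width $m\ge M$.*
2. *Let the teacher be orthonormal, and write $m=qM+h$ with $0\le h<M$. Then $B$ converges in law to a variable $B_\infty$ satisfying*
$$\frac{c_*K^2}{(q+1)^2}\le B_\infty\le\frac{c_*K^2+K/(4\pi)}{(q+1)^2},\qquad c_*=\frac{3-2\sqrt2}{4\pi}.$$
*Here $K=|I\setminus I'|$ for independent uniform $h$-element subsets $I,I'$ of $[M]$.*

For the orthonormal teacher, the barrier thus tends to zero exactly when $M$ divides $m$. Now let $M\to\infty$ with $m/M\to\alpha$, and write $\{\alpha\}$ for the fractional part. Then $K/M\to\{\alpha\}(1-\{\alpha\})$ in probability, and so
$$\frac{B_\infty}{M^2}\ \longrightarrow\ \frac{3-2\sqrt2}{4\pi}\left(\frac{\{\alpha\}(1-\{\alpha\})}{\lceil\alpha\rceil}\right)^2 .$$
This is the exact limiting curve for the best permutation. It has peaks at $\alpha=\frac32,\frac52,\dots$ and zeros at $\alpha=1,2,\dots$.

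## 6 Conclusion and Discussion

In the teacher-student model, the equilibrium solutions of noisy gradient descent occupy one convex basin modulo permutation when the dimension is large. Different allocations of neurons have very different volumes, and one of them dominates. A barrier remains when a symmetry forces a tie, and such ties produce multiple descent.

Our results do not contradict the gradient descent experiments of Zhan et al. (2025). They show that a peak at $m=2M$ is not a property of typical minima in high dimension, which suggests that the observed peak comes from dynamics that stop before equilibrium. How long the type vector takes to equilibrate is open. We also do not know whether the single basin disappears below the sample threshold of Theorem 4. Trained output weights and deeper networks require further ideas.

## Appendix A: Proofs

### A.1 The Proof of Lemma 3

By (R1), $\sum_k\sigma(w\cdot x_k)$ is at least a positive multiple of $|w|$. So $L_N$ grows quadratically, and the integral of $e^{-\beta L_N}$ outside a large ball is exponentially small in $\beta$.

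Up to a null set, the parameter space is a finite union of products of cells. Consider one product, and let $\mathcal S$ be the set of cells it uses. On it, the vector of predictions is the restriction of a linear map onto $V_{\mathcal S}$. If $y\notin V_{\mathcal S}$, the integral over this product is exponentially small. Otherwise it is $O(\beta^{-\dim V_{\mathcal S}/2})$. By (R3), the products with $\mathcal S\ne\mathcal S^*$ contribute $o(\beta^{-Md/2})$.

The products with $\mathcal S=\mathcal S^*$ correspond to surjections $\tau$. In each group of neurons, replace one neuron by the variable $s_j=\sum_{\tau(i)=j}w_i-w_j^*$. The Jacobian is one, and
$$L_N=\frac1N\Big|\sum_j\operatorname{diag}(D_{\mathcal C_j})Xs_j\Big|^2 .$$
This quadratic form is positive definite by (R2), and it is the same for every $\tau$. Rescale $s$ by $\beta^{-1/2}$ and apply dominated convergence. The measure $\beta^{Md/2}e^{-\beta L_N}dW$ on this product converges to a uniform measure on $\mathcal P_\tau$. Its mass is $\prod_jZ_j(n_j)$ times a constant independent of $\tau$. ∎

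### A.2 The Proof of Theorem 4

Let $P$ be the $N\times M$ matrix with rows $p_k=p(x_k)$. Consider two conditions.

- (E1) For every subspace $H\subset\mathbb R^M$ of codimension $\ell\ge1$, more than $\ell d$ of the $p_k$ lie outside $H$.
- (E2) If $Pa\in\{0,1\}^N$, then $a\in\{0,e_1,\dots,e_M\}$.

Steps 1–3 show that (E1), (E2) and (R1) imply regularity, outside a null set of inputs. In Steps 1 and 2 we fix a matrix $P$ satisfying (E1) and treat $X$ as a free variable. There are finitely many $P$, so the exceptional sets can be combined. Let $A(X)$ be the matrix with rows $p_k\otimes x_k$. When $X$ has the patterns $P$, its column space is $V_{\mathcal S^*}$.

**Step 1: rank.** We use the base packing theorem of Edmonds (1965): a finite family of vectors contains $d$ disjoint bases of $\mathbb R^M$ if and only if every subspace of codimension $\ell$ misses at least $\ell d$ of its members.

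By (E1), this condition holds after deleting any one $p_k$. Taking $x_k=e_l$ on the $l$-th basis gives rank $Md$. Hence, outside a proper algebraic set, $A(X)$ has rank $Md$ after deleting any one row. This proves (R2). It also shows that no coordinate vector is in the column space. So some $\lambda\in\mathbb R^N$ with no zero entry satisfies $\lambda^{\mathsf T}A(X)=0$.

**Step 2: no other cell has $V_{\mathcal C}\subset V_{\mathcal S^*}$.** Let $D\in\{0,1\}^N$ lie outside the column space of $P$. Choose $z$ with $P^{\mathsf T}z=0$ and $D\cdot z\ne0$. With $X,\lambda$ as in Step 1, let $X_t$ have rows
$$x_k+t\,(z_k/\lambda_k)\,e_1 .$$
Then $\lambda^{\mathsf T}A(X_t)=0$ for all $t$, while $\lambda^{\mathsf T}\operatorname{diag}(D)X_te_1$ is a nonconstant affine function of $t$. For some small $t$, the matrix $[A(X_t),\ \operatorname{diag}(D)X_te_1]$ therefore has rank $Md+1$. One of its minors of that size is thus a nonzero polynomial in the inputs, and the rank is $Md+1$ for almost every $X$.

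So almost surely $V_{\mathcal C}\subset V_{\mathcal S^*}$ forces $D_{\mathcal C}$ into the column space of $P$. By (E2), $D_{\mathcal C}$ is then zero or a teacher pattern, and (R1) excludes zero.

**Step 3: the labels are generic.** We claim that almost surely
$$y\in V_{\mathcal S}\ \Longrightarrow\ V_{\mathcal S^*}\subset V_{\mathcal S}\qquad\text{for all }\mathcal S.\tag{3}$$
For fixed $X$, this holds for almost every teacher. Indeed, on a product of cells the map from the teacher to $y$ is linear onto $V_{\mathcal S^*}$, and $y$ only has to avoid finitely many proper subspaces.

To pass to a fixed teacher, let $T$ be an invertible $d\times d$ matrix. The inputs $XT$ with teacher $(w_j^*)$ have the same patterns, spaces and labels as the inputs $X$ with teacher $(Tw_j^*)$. By linear independence, $T\mapsto(Tw_j^*)_j$ is a linear surjection. So (3) holds at $XT$ for almost every $T$. By Fubini's theorem, there is an invertible $T$ for which it holds at $XT$ for almost every $X$. This proves the claim.

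Now suppose $y\in V_{\mathcal S}$ and $\dim V_{\mathcal S}\le Md$. Then $V_{\mathcal S}=V_{\mathcal S^*}$ by (3), and $\mathcal S\subset\mathcal S^*$ by Step 2. Comparing dimensions gives $\mathcal S=\mathcal S^*$. This is (R3).

**Step 4: probabilities.** Assume $N\ge24Md/\gamma$.

For (E1), it suffices to check the at most $2^{M^2}$ proper subspaces spanned by vertices of the cube. Each misses $p(x)$ with probability at least $\gamma$. By the Chernoff bound, each violates (E1) with probability at most $e^{-\gamma N/8}$.

Given (E1), a vector $a$ in (E2) is determined by $M$ independent vertices and $M$ bits. This leaves at most $2^{M^2+M}$ candidates. If $a\notin\{0,e_1,\dots,e_M\}$, then $(a\cdot p)(a\cdot p-1)$ does not vanish identically on the cube, as one sees by testing $p=e_j$ and $p=e_j+e_l$. Each such candidate survives with probability at most $(1-\gamma)^N$.

By Wendel (1962), (R1) fails with probability $\Pr\{\operatorname{Bin}(N-1,\frac12)\le d-1\}\le e^{-N/8}$.

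The total is at most $4^{M^2}e^{-\gamma N/8}\le e^{-\gamma N/16}$, since $M^2\le\gamma N/24$. This proves part 1.

In part 2, $p(x)$ is uniform on the cube. A subspace of codimension $\ell$ misses it with probability at least $1-2^{-\ell}$, and $\ell/(1-2^{-\ell})\le\alpha_M$ for $\ell\le M$. Also $\alpha_M>2$. Above the threshold, the law of large numbers therefore gives (E1) and (R1), and (E2) holds because every vertex appears. Below the threshold, with probability tending to one, fewer than $Md$ rows of $A(X)$ are nonzero, and (R2) fails. ∎

**The value of $\gamma$ for Gaussian inputs.** Given a nonzero multilinear polynomial of degree at most two, choose two variables $p_j,p_l$ that include those of a monomial of top degree. However the other variables are fixed, the polynomial is nonzero at one of the four values of $(p_j,p_l)$. This gives $\gamma=1/4$ for an orthogonal teacher.

In general, write $(u_j\cdot x)_j=g+\sqrt\kappa\,z$ in law, with $g,z$ independent centered Gaussians and $z$ standard. By Šidák's inequality, $|g_j|,|g_l|\le\sqrt\kappa$ with probability at least $0.68^2\kappa$. Given such a $g$ and the other coordinates of $z$, each value of $(p_j,p_l)$ has probability at least $0.158^2$. Hence $\gamma\ge\kappa/100$.

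### A.3 The Proof of Theorem 6

In each setting we find random variables $\xi_j$ such that, for every $\varphi$,
$$d\cdot\mathbb E\operatorname{Cov}\big(n_j,\varphi(n_j)\big)=\mathbb E\big[\xi_j\langle\varphi(n_j)\rangle\big],\qquad \mathbb E\max_j|\xi_j|\le Cd\delta .\tag{4}$$
By Lemma 5, the left side of the identity is the derivative at $t=0$ of $\mathbb E\langle\varphi(n_j)\rangle$ under $w_j^*\mapsto e^tw_j^*$. We rewrite this scaling as a change of a Gaussian density, and take $\xi_j$ to be the derivative of its logarithm. Differentiating under $\mathbb E$ is valid because $n$ takes finitely many values and Gaussian families are differentiable in $L^1$.

In setting (B) this gives $\xi_j=d|w_j^*|^2-d$. In setting (C) it gives $\xi_j=(\log b_j-\mathbb E\log b_j)/s^2$.

In setting (A) we move the scaling to the inputs. Let $v_j$ be the vector in the teacher span with $v_j\cdot w_l^*=\mathbf 1\{j=l\}$. Then $|v_j||w_j^*|\le\kappa^{-1/2}$. The matrix
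$$T_t=I+(e^t-1)\,w_j^*v_j^{\mathsf T}$$
multiplies $w_j^*$ by $e^t$ and fixes the other teacher neurons. It maps the cells for the inputs $T_t^{\mathsf T}x_k$ to the cells for the inputs $x_k$. It multiplies every product $\prod_lZ_l(n_l)$ by the same number $(\det T_t)^{m-M}$. So scaling $w_j^*$ has the same effect on (1) as replacing each $x_k$ by $T_t^{\mathsf T}x_k$. Differentiating the log-density of these inputs gives
$$\xi_j=\sum_{k=1}^N\big[(w_j^*\cdot x_k)(v_j\cdot x_k)-1\big].$$

In (A), $\xi_j$ is a sum of $N$ independent centered variables with subexponential norm $O(\kappa^{-1/2})$. In (B) it is a sum of $d$ such variables with norm $O(1)$. In (C) it is a centered Gaussian of variance $s^{-2}$. Since $\log M\le d\le N$, Bernstein's inequality and a union bound give the estimate in (4).

Take $\varphi(\ell)=\ell-1$ and sum over $j$. The numbers $\langle n_j-1\rangle$ are nonnegative and sum to $m-M$, so
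$$\mathbb E\sum_j\operatorname{Var}(n_j)\le C(m-M)\delta .$$
Let $n^*$ be a most likely type vector, and let $\mathcal P^*$ be a basin of that type. Distinct type vectors satisfy $|n-n'|^2\ge2$. Therefore
$$1-\mu(n^*)\le1-\sum_n\mu(n)^2=\langle\mathbf 1\{n\ne n'\}\rangle\le\tfrac12\langle|n-n'|^2\rangle=\sum_j\operatorname{Var}(n_j).$$
Every point of type $n^*$ has a permutation in $\mathcal P^*$. ∎

### A.4 The Proof of Theorem 7

Condition on the assignments $\tau,\tau'$. For each $j$, pair the first $\min(n_j,n_j')$ neurons of type $j$ in the two networks. Pair the remaining neurons arbitrarily.

For real $a,a'$, the Jensen gap $t\sigma(a)+(1-t)\sigma(a')-\sigma(ta+(1-t)a')$ is zero when the signs agree. Otherwise it equals
$$\min\big(t|a|,(1-t)|a'|\big)\le t(1-t)(|a|+|a'|)\le\tfrac14(|a|+|a'|).$$
Let $F_{jk}$ be the sum of $|w\cdot x_k|$ over the remaining neurons of type $j$, which all belong to one network. Along the whole segment, the residual at $x_k$ is at most $\frac14\sum_jF_{jk}$ in absolute value.

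The neurons of type $j$ in that network are exchangeable, and their values $|w\cdot x_k|$ sum to $|w_j^*\cdot x_k|$. So $F_{jk}$ has conditional mean
$$|w_j^*\cdot x_k|\,\frac{|n_j-n_j'|}{\max(n_j,n_j')}.$$
It is also a nonnegative linear function of a uniform point in a convex set, so its law is log-concave. A nonnegative log-concave variable has second moment at most twice its squared mean (Karlin et al., 1961). By Cauchy–Schwarz,
$$\langle B\rangle\le\frac{\Lambda}{8M}\sum_j\Big\langle\frac{(n_j-n_j')^2}{n_jn_j'}\Big\rangle=\frac{\Lambda}{4M}\sum_j\operatorname{Cov}\big(n_j,-1/n_j\big).\tag{5}$$
Part 1 follows from (4) with $\varphi(\ell)=-1/\ell$, because $|\varphi|\le1$ at every width.

For part 2, let $\phi(\lambda)=\int_{\mathcal C_j}e^{-\lambda\cdot w}dw$ on the interior of the dual cone. The function $\log\phi(\lambda)+\lambda\cdot w_j^*$ tends to infinity at the boundary and at infinity. At its minimizer, the density $e^{-\lambda\cdot w}\mathbf 1_{\mathcal C_j}(w)/\phi(\lambda)$ has mean $w_j^*$. Let $g_\ell$ be its $\ell$-fold convolution. By homogeneity,
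$$Z_j(\ell)=\ell^{-d(\ell-1)}\big(\phi(\lambda)e^{\lambda\cdot w_j^*}\big)^{\ell}\,g_\ell(\ell w_j^*).$$
The density is bounded and has finite covariance. By the local central limit theorem (Bhattacharya and Ranga Rao, 1976, §19), $\ell^{d/2}g_\ell(\ell w_j^*)$ has a positive limit. Stirling's formula gives constants $c_j,\Gamma_j>0$, depending on the data, with
$$\frac{Z_j(\ell)}{\ell!}\sim c_j\,\frac{\Gamma_j^{\,\ell}\,\ell^d}{(\ell!)^{d+1}} .$$

Choose $\rho_j\propto\Gamma_j^{1/(d+1)}$. Then (1) is proportional to the $(d+1)$-th power of the multinomial$(m,\rho)$ probability of $n$, times a bounded factor that tends to a positive constant when $n/m\to\rho$. Stirling's formula now gives the stated Gaussian limit, with convergence of moments and exponentially small probability for deviations of order $m$. Hence
$$\operatorname{Cov}(n_j,-1/n_j)\sim\frac{1-\rho_j}{\rho_j(d+1)m},$$
and (5) completes the proof. ∎

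### A.5 The Proof of Theorem 8

In this proof constants may depend on $m$ and the teacher, and $\|\cdot\|$ is the Gaussian $L^2$ norm.

**Step 1: reduction to fixed dimension.** Write $W=(U,Y)$, where $U$ consists of the first $M$ columns. The loss and the conclusions depend on $Y$ only through $YY^{\mathsf T}$. The image of Lebesgue measure on $\mathbb R^{m\times(d-M)}$ under $Y\mapsto YY^{\mathsf T}$ has the Wishart density $\det(YY^{\mathsf T})^{(d-M-m-1)/2}$, up to a constant. So we may take $w_i\in\mathbb R^{M+m}$, with $Y$ square, and use the weight
$$|\det Y|^{d'}e^{-\beta L(W)}\,dW,\qquad d'=d-M-m .$$
Put $\varepsilon=(d'/\beta)^{1/3}$, which tends to zero.

**Step 2: consequences of small loss.** Let $r=f(\cdot\,;W)-f^*$, so that $\|r\|^2=L$. Taking the mean of $r$ gives $\sum_i|w_i|\le C(1+\sqrt L)$.

Choose $\omega$ with $\omega\cdot u_j=1$ for all $j$, and set
$$\psi(u)=\prod_j\big(1-(u\cdot u_j)^2\big)+(1-\omega\cdot u)^2 .$$
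On the unit sphere, $\psi(u_j)=0$ and $\psi(u)\ge c\min_j|u-u_j|^2$. The function $\psi$ is an even polynomial plus a linear form. The spherical harmonic coefficients of $\sigma$ are nonzero in degree one and in all even degrees (Bach, 2017, Appendix D). By the Funk–Hecke formula, some $\chi\in L^2$ satisfies $\mathbb E[\chi(x)\sigma(w\cdot x)]=|w|\psi(\hat w)$ for all $w\ne0$, where $\hat w=w/|w|$. Testing $r$ against $\chi$ gives
$$\sum_i|w_i|\,|\hat w_i-u_{\tau(i)}|^2\le C\sqrt L .\tag{6}$$

Put $S_j=\sum_{\tau(i)=j}w_i$ and $s_j=S_j-w_j^*$. Define $(Js)(x)=\sum_j\mathbf 1\{u_j\cdot x>0\}\,s_j\cdot x$. Then
$$r-Js=\sum_i\big[\sigma(w_i\cdot x)-\mathbf 1\{u_{\tau(i)}\cdot x>0\}\,w_i\cdot x\big].$$
The $i$-th bracket is nonnegative and has mean $|w_i||\hat w_i-u_{\tau(i)}|^2/\sqrt{8\pi}$. So $\mathbb E|Js|\le C\sqrt L$ by (6). The map $J$ is injective, since the gradient of $Js$ jumps by $s_j$ across $u_j^\perp$. Hence
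$$|s|\le C\sqrt L .\tag{7}$$

Fix $L_0>0$ such that $L\le L_0$ implies $|s_j|\le b_j/2$ for all $j$. Until Step 4 we work on $\{L\le L_0\}$, where $\tau$ is surjective. Decompose $r=\sum_jR_j+T$, with
$$R_j=\sum_{\tau(i)=j}\sigma(w_i\cdot x)-\sigma(S_j\cdot x)\ge0,\qquad T=\sum_j\big[\sigma(S_j\cdot x)-\sigma(w_j^*\cdot x)\big].$$
By (7) and nonnegativity, $\|R_j\|\le\|r\|+\|T\|\le C\sqrt L$.

Let $w=w_i$ have type $j$, and put $w'=S_j-w$. Let $\theta$ be the angle between them, and let $\varrho=\min(|w|,|w'|)$. By subadditivity, $R_j\ge\min(|w\cdot x|,|w'\cdot x|)$ on the wedge of angle $\theta$ where the two signs differ. Integrating over the middle half of the wedge gives $\|R_j\|^2\ge c\varrho^2\theta^3$. The component of $w$ orthogonal to $S_j$ therefore has length
$$\frac{|w||w'|\sin\theta}{|S_j|}\le C\varrho\theta\le C(|w_i|L)^{1/3}.\tag{8}$$
This bound is trivial if $w$ or $w'$ vanishes.

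**Step 3: rescaling.** For each surjection $\tau$, use the affine coordinates $(a,v,z)$ defined, for $\tau(i)=j$, by
$$w_i=a_iu_j+\varepsilon v_i+\varepsilon^{3/2}z_j/n_j,\qquad v_i\perp u_j,\qquad \sum_{\tau(i)=j}a_i=b_j,\qquad\sum_{\tau(i)=j}v_i=0 .$$
The Jacobian is a constant $c_\tau$ times a power of $\varepsilon$ that does not depend on $\tau$.

Row operations give $|\det Y|=\varepsilon^{m+M/2}\Delta(v,z)$. Here $\Delta$ is the absolute determinant of the last $m$ coordinates of $z_1,\dots,z_M$ and of the $v_i$, with one $v_i$ omitted from each group. It does not matter which one is omitted. The density is thus proportional to $c_\tau e^{d'F_\varepsilon}$, where
$$F_\varepsilon=\log\Delta-H_\varepsilon,\qquad H_\varepsilon=L/\varepsilon^3 .$$

By (7) and (8), $a$ is bounded and
$$|z|\le C\sqrt{H_\varepsilon},\qquad |v_i|\le C(|w_i|H_\varepsilon)^{1/3}+C\sqrt{\varepsilon H_\varepsilon}.\tag{9}$$
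We deduce three properties.

(i) We have $F_\varepsilon\le C-H_\varepsilon/2\le C'-c(|v|^2+|z|^2)$, since $\Delta$ has polynomial growth.

(ii) For each $A$, the sets $\{F_\varepsilon\ge-A\}$ lie in one compact subset of $\{a>0\}$ for all small $\varepsilon$. Indeed, on these sets $H_\varepsilon,v,z$ are bounded and $\Delta\ge e^{-A}$. In a group with $n_j\ge2$, every $|v_i|$ is therefore bounded below. By (9), so is $|w_i|$, and by (6), so is $a_i$. In a group with $n_j=1$ we have $a_i=b_j$.

(iii) On each compact subset of $\{a>0\}$, all points have assignment $\tau$ and loss at most $L_0$ when $\varepsilon$ is small, and $H_\varepsilon$ converges uniformly to
$$H_0=\|Jz\|^2+\sum_jQ_j,\qquad Q_j=\frac1{\sqrt{2\pi}}\,\mathbb E_g\int_{\mathbb R}\Big(\sum_{\tau(i)=j}\sigma(a_it+v_i\cdot g)-b_j\sigma(t)\Big)^2dt ,$$
where $g$ is standard Gaussian.

To verify the limit in (iii), write $w_i=a_i'\hat S_j+\varepsilon v_i'$ with $v_i'\perp S_j$. Then $(a',v')\to(a,v)$ uniformly, and the substitution $\hat S_j\cdot x=\varepsilon t$ gives $\varepsilon^{-3}\|R_j\|^2\to Q_j$. Also $\varepsilon^{-3/2}T\to Jz$ in $L^2$. Finally,
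$$0\le R_j\le C\varepsilon|x|\,\mathbf 1\{|u_j\cdot x|\le C\varepsilon|x|\},\qquad |T|\le C\varepsilon^{3/2}|x| .$$
So the cross terms are negligible: $\mathbb E[R_jR_l]=O(\varepsilon^4)$ for $j\ne l$, and $\mathbb E[R_jT]=O(\varepsilon^{7/2})$.

**Step 4: Laplace's method.** Let $F^*$ be the maximum of $F_0=\log\Delta-H_0$ over $\tau$ and $\{a>0\}$. Step 5 shows that it is finite and attained. Fix $\eta>0$.

By (iii), the integral of $e^{d'F_\varepsilon}$ is at least $c_\eta e^{d'(F^*-\eta)}$. By (i), its part on $\{F_\varepsilon<F^*-2\eta\}$ is at most $Ce^{(d'-1)(F^*-2\eta)}$. By (ii) and (iii), the rest lies in a fixed compact set and satisfies $F_0\ge F^*-3\eta$. Hence the law restricted to $\{L\le L_0\}$ concentrates near the maximizers of $F_0$.

In the original coordinates, $\{L\le L_0\}$ has weight at least $(c\varepsilon)^{Cd'}$. Since $|W|\le C(1+\sqrt L)$, the set $\{L>L_0\}$ has weight at most $C^{d'}e^{-\beta L_0/2}$. As $\beta=d'\varepsilon^{-3}$, this is negligible.

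**Step 5: the maximizers.** Let $\operatorname{vol}_j$ be the volume spanned by all but one of the $v_i$ in group $j$, with $\operatorname{vol}_j=1$ if $n_j=1$. Let $\operatorname{vol}_z$ be the volume spanned by the last $m$ coordinates of the $z_j$. The Hadamard–Fischer inequality gives
$$\Delta\le\operatorname{vol}_z\prod_j\operatorname{vol}_j .$$
The term $Q_j$ depends on the $v_i$ only through their Gram matrix. We can therefore attain equality without changing $H_0$, by placing the groups in mutually orthogonal subspaces of the last $m$ coordinates, orthogonal to the $z_j$. The dimensions fit because $M+\sum_j(n_j-1)=m$.

The maximum of $\log\operatorname{vol}_z-\|Jz\|^2$ is attained and does not depend on $\tau$. It remains to maximize $\log\operatorname{vol}_j-Q_j$ for one group, of size $\ell\ge2$ and teacher norm $b$.

Replace the $v_i$ by the rows of the positive semidefinite square root $G$ of their Gram matrix. Then $G\mathbf 1=0$ and $\operatorname{vol}_j=\det(G|_{\mathbf 1^\perp})/\sqrt\ell$. The logarithm of this determinant is strictly concave in $G$. The term $Q_j$ is convex in $(a,G)$, because its integrand is the square of a nonnegative convex function. Both terms are invariant under permutations of the group. Averaging over permutations shows that the supremum is reached among the points
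$$a_i=b/\ell,\qquad G=\zeta\,(I-\mathbf 1\mathbf 1^{\mathsf T}/\ell),\quad\zeta>0,$$
and that every maximizer has $G$ of this form.

Every maximizer also has constant $a$. Otherwise $a$ and a different permutation of $a$ would both be optimal for this $G$. By strict convexity of the square, they would give the same function $\sum_i\sigma(a_it+v_i\cdot g)$. But its kinks determine $a$, since the $a_i$ are positive and the $v_i$ point in distinct directions.

To evaluate $Q_j$, let $\nu$ be a finitely supported signed measure on $\mathbb R$ with zero mass and zero mean. Since $|t|^3/12$ is a fundamental solution of $\partial_t^4$, integration by parts gives
$$\int\Big(\int\sigma(t+\theta)\,d\nu(\theta)\Big)^2dt=\frac1{12}\iint|\theta-\theta'|^3\,d\nu(\theta)\,d\nu(\theta').$$
Apply this to $\nu=\sum_ia_i\delta_{\vartheta_i\cdot g}-b\delta_0$, where $\vartheta_i=v_i/a_i$. Using $\mathbb E|\vartheta\cdot g|^3=2\sqrt{2/\pi}\,|\vartheta|^3$, we obtain
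$$Q_j=\frac1{6\pi}\Big(\sum_{i,i'}a_ia_{i'}|\vartheta_i-\vartheta_{i'}|^3-2b\sum_ia_i|\vartheta_i|^3\Big)=\frac{\zeta^3}{3\pi b}\,\ell^{3/2}(\ell-1)\big(\sqrt{2\ell}-\sqrt{\ell-1}\big).$$
The objective is $(\ell-1)\log\zeta-\frac12\log\ell-Q_j$. It is largest when $Q_j=(\ell-1)/3$, where it equals
$$\Phi(\ell)+\frac{\ell-1}{3}\log\frac{\pi b}{e}.$$
This formula also gives the correct value $0$ for $\ell=1$.

Summing over the groups gives (2), up to a constant independent of $\tau$. At every maximizer $a_i=b_j/n_j$, and $w_i-a_iu_j\to0$ on compact sets. Both claims now follow from Step 4. ∎

### A.6 The Proof of Corollary 9

We have $\|f(\cdot\,;W)-f(\cdot\,;W')\|\le\sum_i|w_i-w_i'|$. So $B$ is Lipschitz on bounded sets, uniformly in $d$. By Theorem 8, we may replace each neuron by $w^*_{\tau(i)}/n_{\tau(i)}$.

Two distinct type vectors tie in (2) only on a hyperplane in the variables $\log b_j$. Outside countably many hyperplanes, the maximizer is unique for every $m$. This proves part 1.

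For part 2, we first show that $\Phi$ is strictly concave on the positive integers. With $\Theta(y)=y\log(\sqrt2-\sqrt y)$,
$$-\Phi(\ell)=\frac{4\ell-1}{6}\log\ell+\frac\ell3\,\Theta(1-1/\ell).$$
For $y\in[\frac12,1]$,
$$|\Theta''(y)|=\frac1{2\sqrt y}\Big(\frac1{\sqrt2-\sqrt y}+\frac{1}{\sqrt2\,(\sqrt2-\sqrt y)^2}\Big)\le5 .$$
Thus $-\Phi''(\ell)\ge\frac2{3\ell}-\frac5{3\ell^3}>0$ for real $\ell\ge2$. The remaining second difference is also negative:
$$\Phi(1)-2\Phi(2)+\Phi(3)<2\log2-\tfrac32\log3<0 .$$

When all $b_j=1$, the maximizers of (2) therefore have $n_j=q+1$ on a set $I$ of size $h$, and $n_j=q$ elsewhere. By symmetry, $I$ is asymptotically uniform.

Consider the two limiting networks with sets $I,I'$. Both compute $f^*$. Along any permuted segment, the residual is minus the sum of the nonnegative Jensen gaps of the pairs.

*Lower bound.* The overlap is $m-K$. So every permutation creates at least $K$ pairs $(au_j,a'u_l)$ with $j\ne l$ and $a,a'\ge1/(q+1)$. At the midpoint, the gap of such a pair has mean
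$$\frac{a+a'-\sqrt{a^2+a'^2}}{2\sqrt{2\pi}}\ \ge\ \frac{\sqrt{c_*}}{q+1}.$$
The loss is at least the squared mean of the residual, which gives $c_*K^2/(q+1)^2$.

*Upper bound.* Match equal types as far as possible, and pair the $K$ surplus neurons of one network with those of the other. These pairs involve disjoint teacher coordinates. Their gaps are therefore independent copies of $G_t/(q+1)$, where
$$G_t=\min\big(t|g|,(1-t)|g'|\big)\,\mathbf 1\{gg'<0\}$$
and $g,g'$ are independent standard Gaussians. For every $t\in[0,1]$,
$$\mathbb EG_t=\frac{1-\sqrt{t^2+(1-t)^2}}{\sqrt{2\pi}}\le\sqrt{c_*},\qquad \mathbb EG_t^2\le t(1-t)\,\mathbb E\big[|gg'|\mathbf 1\{gg'<0\}\big]\le\frac1{4\pi}.$$
The loss on the segment is thus at most $(c_*K^2+K/(4\pi))/(q+1)^2$. ∎
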